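# An elementary proof of the performance bound for serial consensus

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note concerns networks of $n$th-order integrators under unforced serial consensus, with one fixed graph Laplacian and distinct positive gains. Hansson and Tegling bounded the transient of such a network, uniformly over all graphs, by the maximum-norm condition number of any matrix that diagonalizes a companion matrix. We prove their theorem by omitting one factor from the closed-loop equation and applying a first-derivative test. The proof needs no state-space realization, Kronecker product, matrix exponential or quoted property of consensus dynamics. It also gives their optimized constant without a minimization. We evaluate this constant in closed form and show, using long directed paths, that no smaller graph-independent constant is valid. A PI-controlled vehicle formation and two examples illustrate the results.

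## I. Introduction

Vehicle platoons and other multi-agent systems must often be coordinated from relative measurements alone. The standard tool is the consensus protocol [1], [2], which in its first-order form is $\dot x=-Lx$, with $L$ a graph Laplacian. It was extended to chains of integrators in [3], through protocols of the form

$$x^{(n)}=-c_{n-1}Lx^{(n-1)}-\dots-c_1L\dot x-c_0Lx .$$

With fixed gains, these can lose stability as the network grows [4].

Hansson and Tegling [5] avoided this by designing the closed loop as a product of first-order protocols. With a common Laplacian, their *serial consensus* system is

$$\prod_{k=1}^n(sI+p_kL)\,X(s)=U(s).$$

For distinct positive gains, they bounded its initial-value response independently of the graph, first for $n=2$ [6] and then for all $n$ [7, Theorem 1]. Their later work [8] treats convergence for nonlinear and time-varying factors.

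The proof in [7] is the only earlier one for general $n$ that we know of. It realizes the system with the state matrix $A\otimes L$, where $A$ is a companion matrix. It then block-diagonalizes $e^{(A\otimes L)t}$ and quotes the fact that Laplacian semigroups do not increase the maximum norm. A second, longer argument [7, Lemma 2] minimizes the resulting condition number.

Here we keep the equation in its factored form. If all factors but one are applied to $x$, the resulting signal is annihilated by the remaining factor. It therefore obeys first-order consensus, and its largest entry cannot grow. The state is a fixed linear combination of these $n$ signals, which proves the bound.

The proof in [7] is already short, and the reduction to $n$ first-order systems is common to both arguments. The simplification is of two kinds. First, the realization, the spectrum of $A$, the Kronecker calculus and the semigroup estimate are replaced by one polynomial identity and one derivative test, both proved in place. Second, the same lines give the optimized bound, so the separate minimization is no longer needed to obtain it.

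The individual devices are classical. Omitting a factor is how one finds the travelling-wave components of the wave equation, and nested partial products of the factors serve as states in [8]. Monotonicity of the extreme entries under consensus is well known [9]. We prove it with the $\varepsilon t$ perturbation familiar from the heat equation.

Section II fixes the notation, and Section III contains the proof and the evaluation of the constant. Section IV applies the method to PI control, Section V gives examples, and Section VI concludes.

## II. Preliminaries

### A. Definitions and network model

A weighted directed graph on $N$ agents is given by weights $W_{ih}\ge0$. Its Laplacian acts by

$$(Lv)_i=\sum_h W_{ih}(v_i-v_h).$$

We assume neither symmetry nor connectivity. Throughout, $\|v\|=\max_i|v_i|$ for vectors, and $\|M\|=\max_i\sum_j|M_{ij}|$ is the induced matrix norm. We write $\partial=d/dt$.

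### B. Serial consensus

Fix $n\ge1$ and distinct gains $p_1,\dots,p_n>0$. In the time domain, unforced serial consensus is

$$\prod_{k=1}^n(\partial+p_kL)\,x=0,\qquad x(t)\in\mathbb R^N,\tag{1}$$

with arbitrary initial conditions. The factors commute. The vector $\xi$ to be bounded stacks the blocks

$$\xi_m=L^{n-1-m}x^{(m)},\qquad m=0,\dots,n-1 .$$

Let $a(s)=\prod_k(s+p_k)=s^n+\sum_{m<n}a_ms^m$, with companion matrix

$$A=\begin{bmatrix}0&1&&\\ &\ddots&\ddots&\\ &&0&1\\ -a_0&-a_1&\cdots&-a_{n-1}\end{bmatrix}.$$

The indices $l,m$ range over $0,\dots,n-1$, and $j,k$ over $1,\dots,n$.

### C. Scalable performance

Following [7], the initial-value response has *scalable performance* if $\sup_{t\ge0}\|\xi(t)\|\le\alpha\|\xi(0)\|$ with $\alpha$ independent of the number of agents. The constants below depend only on the gains.

## III. Main Results

The outer inequality in the following statement is [7, Theorem 1].

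**Theorem 1.** *Let $L$ be any graph Laplacian and let $p_1,\dots,p_n>0$ be distinct. Let $S$ be any invertible real or complex matrix with $S^{-1}AS$ diagonal. Put $R=S^{-1}$ and*

$$\alpha=\max_m\sum_k|S_{mk}|\sum_l|R_{kl}| .$$

*Then every solution of (1) satisfies*

$$\sup_{t\ge0}\|\xi(t)\|\le\alpha\,\|\xi(0)\|\le\|S\|\,\|S^{-1}\|\,\|\xi(0)\| .$$

*Proof.* **Omit a factor.** Fix $k$ and let

$$y=\prod_{j\ne k}(\partial+p_jL)\,x .\tag{2}$$

By (1), $\dot y=-p_kLy$. Given $T,\varepsilon>0$, maximize $y_i(t)-\varepsilon t$ over agents $i$ and times $t\in[0,T]$. A maximizer with $t>0$ would satisfy

$$\varepsilon\le\dot y_i(t)=p_k\sum_hW_{ih}\big(y_h(t)-y_i(t)\big)\le0,$$

so the maximum occurs at $t=0$. Let $\varepsilon\to0$ and repeat with $-y$ to get

$$\|y(T)\|\le\|y(0)\| .\tag{3}$$

**Identify the rows of $R$.** Each row $r\neq0$ of $R$ satisfies $rA=\lambda r$ for some $\lambda$. Read $r$ as the polynomial $r(s)=\sum_lr_ls^l$. The row $rA$ then reads $s\,r(s)-r_{n-1}a(s)$, so

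$$(s-\lambda)\,r(s)=r_{n-1}\,a(s).\tag{4}$$

Hence $r(s)=r_{n-1}\prod_{j\ne k}(s+p_j)$ for some $k$. Expanding (2) for this $k$ gives $\sum_lr_l\xi_l=r_{n-1}y$.

**Recombine.** Each signal $\eta_k=\sum_lR_{kl}\xi_l$ therefore satisfies (3). Since $\xi_m=\sum_kS_{mk}\eta_k$,

$$\|\xi_m(t)\|\le\sum_k|S_{mk}|\,\|\eta_k(0)\|\le\alpha\,\|\xi(0)\| .$$

Finally, $\alpha\le\|S\|\,\|R\|$ because $\sum_l|R_{kl}|\le\|R\|$. ∎

This completes the proof of the main theorem, which uses nothing below. We next check that $\alpha$ is already the optimized constant of [7], and compute it.

**Lemma 2.** *For distinct positive gains, $\alpha$ does not depend on the diagonalizing matrix $S$, and*

$$\alpha=\min_S\|S\|\,\|S^{-1}\|=\max_{m\in\{0,n-1\}}\ \sum_{k=1}^np_k^m\prod_{j\ne k}\frac{1+p_j}{|p_j-p_k|}.\tag{5}$$

*Proof.* Consider the Lagrange polynomials

$$\ell_k(s)=\prod_{j\ne k}\frac{s+p_j}{p_j-p_k}.$$

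They satisfy (4) with $\lambda=-p_k$, and $\ell_k(-p_j)=\delta_{kj}$. Thus one diagonalizing pair is given by

$$\sum_lR_{kl}s^l=\ell_k(s),\qquad S_{mk}=(-p_k)^m .\tag{6}$$

By (4), every other $R$ arises by permuting and rescaling these rows. This permutes and inversely rescales the columns of $S$, which leaves $\alpha$ unchanged. Scaling each row of $R$ to have absolute sum one gives $\|R\|=1$ and $\|S\|=\alpha$. Since $\alpha\le\|S\|\,\|R\|$ always holds, the first equality follows.

The coefficients of $\ell_k$ all have the same sign, so $\sum_l|R_{kl}|=|\ell_k(1)|$ in (6). This gives the sum in (5). The sum is convex in $m$, so it is largest at $m=0$ or $m=n-1$. ∎

The scaling step is classical matrix equilibration, due to Bauer [10] and van der Sluis [11]. The row sums of the inverse Vandermonde matrix go back to Gautschi [12].

Lemma 2 only compares bounds of one particular form. The next result shows that no other method can give a smaller graph-independent constant.

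**Theorem 3.** *Fix distinct positive gains and any $\alpha'<\alpha$. On a sufficiently long directed path with unit weights, (1) has a solution with $\|\xi(0)\|\le1$ and $\sup_{t\ge0}\|\xi(t)\|>\alpha'$.*

The proof is deferred to the appendix.

## IV. Case Study: PI Control of a Vehicle Formation

Let $n=3$. The PI-controlled formation of [7], with desired offsets $d$ and a constant load $Lw_0$, is

$$\ddot x=-a_2L\dot x-a_1L^2(x-d)-a_0Lz+Lw_0,\qquad \dot z=L^2(x-d).\tag{7}$$

Its state $\zeta$ has the blocks $\zeta_0=z$, $\zeta_1=L(x-d)$ and $\zeta_2=\dot x$.

### A. Disturbance bound

The load only shifts the three first-order signals by constants.

**Theorem 4.** *For any graph Laplacian, distinct $p_1,p_2,p_3>0$ and constant $d,w_0\in\mathbb R^N$, every solution of (7) satisfies*

$$\sup_{t\ge0}\|\zeta(t)\|\le\alpha\|\zeta(0)\|+\alpha_w\|w_0\|,\qquad \alpha_w=2\max_{0\le m\le2}\sum_{k=1}^3\frac{p_k^{m-1}}{\prod_{j\ne k}|p_j-p_k|}.$$

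*Proof.* Equation (7) gives $\dot\zeta_m=L\sum_lA_{ml}\zeta_l+\delta_{m2}Lw_0$. Take $R,S$ from (6), and put $\eta_k=\sum_lR_{kl}\zeta_l$ and $b_k=R_{k2}w_0/p_k$. Row $k$ of $R$ is a left eigenvector of $A$ for $-p_k$, so

$$\dot\eta_k=-p_kL(\eta_k-b_k).$$

The derivation of (3) used only $\dot y=-p_kLy$, so it applies to $\eta_k-b_k$. Hence $\|\eta_k(t)\|\le\|\eta_k(0)\|+2\|b_k\|$. Now use $\zeta_m=\sum_k(-p_k)^m\eta_k$ and $|R_{k2}|=\prod_{j\ne k}|p_j-p_k|^{-1}$. ∎

Setting $s=0$ in (4) gives $R_{k2}/p_k=R_{k0}/a_0$. Therefore

$$\alpha_w=\frac2{a_0}\max_m\sum_k|S_{mk}||R_{k0}|\le\frac{2}{p_1p_2p_3}\,\|S\|\,\big\|S^{-1}[1,0,0]^\top\big\| .$$

As in Lemma 2, the middle expression is the same for every diagonalizing $S$. Theorem 4 thus implies the transient estimate in [7, Theorem 3]. We do not revisit the convergence assertion of that theorem, which assumes a directed spanning tree.

## V. Numerical Examples

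**Example 1 (second order).** For $n=2$, formula (5) reads

$$\alpha=\frac{p_1+p_2+2\max(1,p_1p_2)}{|p_1-p_2|}.$$

This is the constant of [6] and [7, Example 1]. By Theorem 3 it is the best possible over all graphs.

**Example 2 (third order).** The simulations in [7] use $(p_1,p_2,p_3)=(3,1,1/3)$. The three products in (5) are $1/2$, $4$ and $9/2$. The sums for $m=0$ and $m=2$ both equal $9$, so $\alpha=9$. The unscaled matrix $S$ in (6) has the much larger condition number $(91/9)(9/2)=45.5$. For the formation (7) with these gains, Theorem 4 gives

$$\sup_{t\ge0}\|\zeta(t)\|\le9\|\zeta(0)\|+5\|w_0\|$$

on every graph.

## VI. Discussion and Future Directions

For a common Laplacian and distinct positive gains, scalable performance can be read from the product form of serial consensus. Each omitted factor gives a signal whose norm cannot increase. The graph enters only through the signs $W_{ih}\ge0$. The constant is the cost of passing between these signals and the state, and long directed paths come arbitrarily close to incurring all of it.

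Formula (5) can serve as an explicit objective for choosing the gains. It would also be useful to find a counterpart for factors with different, noncommuting Laplacians, where our argument can omit only the outermost factor.

## Appendix: Proof of Theorem 3

Number the agents $0,\dots,N-1$, where agent $i<N-1$ observes agent $i+1$ and agent $N-1$ is the leader. Then $L=I-Q$ with $(Qv)_i=v_{\min(i+1,N-1)}$.

Let $H=\{v\in\mathbb R^N:v_{N-1}=0\}$. The restriction of $L$ to $H$ is triangular with unit diagonal and maps $H$ onto itself. Hence any blocks $\xi_l(0)\in H$ can be realized by suitable initial values $x^{(l)}(0)$.

Extend each $v\in H$ by $v_h=0$ for $h\ge N$. The solution of $\dot y=-p_kLy$ with $y(0)=v$ is $e^{-p_kt}e^{p_ktQ}v$. Its entry at agent $0$ is

$$\sum_{h\ge0}e^{-p_kt}\frac{(p_kt)^h}{h!}\,v_h=\mathbb E\,v_{Z_k},\tag{8}$$

where $Z_k$ is a Poisson variable with mean and variance $p_kt$.

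Choose $\delta>0$ with $2\delta<|p_j-p_k|$ for all $j\ne k$. For a given $t>0$, the sets

$$J_k=\{h\in\mathbb Z_{\ge0}:|h-p_kt|\le\delta t\}$$

are disjoint. Chebyshev's inequality gives $\Pr(Z_k\notin J_k)\le p_k/(\delta^2t)$. Take any $N$ with $N-1>(\max_kp_k+\delta)t$.

Use $R,S$ from (6), and let $m$ attain the maximum that defines $\alpha$. Set

$$[\xi_l(0)]_h=\operatorname{sgn}(S_{mk}R_{kl})\quad\text{for }h\in J_k,$$

and set all other entries to zero. Then $\xi_l(0)\in H$ and $\|\xi(0)\|\le1$.

By the proof of Theorem 1, $\eta_k=\sum_lR_{kl}\xi_l$ solves $\dot\eta_k=-p_kL\eta_k$, and $\xi_m=\sum_kS_{mk}\eta_k$. Applying (8),

$$\begin{aligned}
{}[\xi_m(t)]_0&=\sum_{k,l}S_{mk}R_{kl}\,\mathbb E\,[\xi_l(0)]_{Z_k}\\
&\ge\sum_{k,l}|S_{mk}R_{kl}|\,\big(1-2\Pr(Z_k\notin J_k)\big)\\
&\ge\alpha\Big(1-\frac{2\max_kp_k}{\delta^2t}\Big).
\end{aligned}$$

This exceeds $\alpha'$ when $t$ is large enough. ∎

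## References

[1] J. A. Fax and R. M. Murray, "Information flow and cooperative control of vehicle formations," *IEEE Trans. Autom. Control*, vol. 49, 2004.

[2] R. Olfati-Saber and R. M. Murray, "Consensus problems in networks of agents with switching topology and time-delays," *IEEE Trans. Autom. Control*, vol. 49, 2004.

[3] W. Ren, K. L. Moore, and Y. Chen, "High-order and model reference consensus algorithms in cooperative control of multivehicle systems," *J. Dyn. Syst. Meas. Control*, vol. 129, 2007.

[4] E. Tegling, B. Bamieh, and H. Sandberg, "Scale fragilities in localized consensus dynamics," *Automatica*, vol. 153, 2023.

[5] J. Hansson and E. Tegling, "A closed-loop design for scalable high-order consensus," in *Proc. IEEE Conf. Decision and Control*, 2023.

[6] J. Hansson and E. Tegling, "Closed-loop design for scalable performance of vehicular formations," arXiv preprint, 2024.

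[7] J. Hansson and E. Tegling, "Performance bounds for multi-vehicle networks with local integrators," arXiv:2410.14525, 2024.

[8] J. Hansson and E. Tegling, "Compositional design for time-varying and nonlinear coordination," arXiv:2504.07226, 2025.

[9] L. Moreau, "Stability of continuous-time distributed consensus algorithms," in *Proc. IEEE Conf. Decision and Control*, 2004.

[10] F. L. Bauer, "Optimally scaled matrices," *Numer. Math.*, vol. 5, pp. 73–87, 1963.

[11] A. van der Sluis, "Condition numbers and equilibration of matrices," *Numer. Math.*, vol. 14, pp. 14–23, 1969.

[12] W. Gautschi, "On inverses of Vandermonde and confluent Vandermonde matrices," *Numer. Math.*, vol. 4, pp. 117–123, 1962.
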